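\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sp}{\mathtt{S}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Proj}{\mathtt{Proj}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Sums of Sparse Squares on the Real Line,\\ and Their Failure in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of the semidefinite program (SDP) that writes a polynomial as a sum of squares (SOS) is governed by the monomials allowed in the squares. We ask whether a sparse SOS polynomial always has a sparse decomposition, and show that the answer is yes in one variable and no in two. Every polynomial with $t$ terms and degree $d$ that is nonnegative on the whole real line is a sum of squares of polynomials with $t^{O(1)}$ terms each, and $t^{O(1)}\log d$ monomials suffice in total. These monomials are given explicitly by the support. No denominator and no positivity margin is needed, and the dependence on $d$ is optimal. We also prove that such a polynomial has a positive semidefinite Gram matrix of bandwidth $O(t^3\log t)$, whatever its degree. This is a real-line counterpart of the sparse Positivstellensatz of Averkov and Scheiderer for the half-line. In two variables we construct SOS polynomials with nine terms and degree $d$ for which every decomposition squares a polynomial with $\Omega(d)$ terms. For these polynomials no choice of monomials improves on the Newton polytope by more than a constant factor.
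\end{abstract}

\section{Introduction}

A decomposition $p=\sum_i q_i^2$ is the basic certificate of nonnegativity in polynomial optimization \cite{Las,Par}. Once a set $\Q$ of exponents for the $q_i$ has been fixed, finding a decomposition is an SDP in a Gram matrix of order $\#\Q$ \cite{CLR}. The input $p$ usually has few terms, and one would like $\Q$ to be small as well.

Many methods address this. Reznick \cite{Rez78} showed that the lattice points in half the Newton polytope suffice. Further monomials can be deleted by combinatorial rules \cite{KKW} or by facial reduction \cite{WM}. Dai and Xia \cite{DX} introduced convex cover polynomials and split polynomials, whose SDPs fall apart into independent smaller ones without loss. Term sparsity methods \cite{WLX,WML} produce smaller blocks, in general at the price of exactness. None of these methods gives a bound in terms of the sparsity of $p$. A support with $t$ exponents of size at most $d$ is described by $O(t\log d)$ bits per variable. So the basic question behind this line of work is whether a set $\Q$ of size polynomial in $t$ and $\log d$ always suffices.

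The question is already nontrivial in one variable. There every interior lattice point of the Newton polytope is the midpoint of its neighbours, so the deletion rule used in \cite{DX} removes nothing. Bastani, Hillar, Popov and Rojas \cite[Theorem 1.5]{BHPR} proved that boundedly many squares with boundedly many terms do not suffice for positive trinomials. They asked whether polylogarithmic bounds in $d$ do \cite[Section 1.3]{BHPR}. Trinomials can be treated with binomial squares, using short mediated sequences \cite{Rez89,Wang}. This does not extend to more terms, since a sum of binomial squares has at most one distinct positive root.

The closest earlier result is due to Averkov and Scheiderer \cite{AS}. They proved that a polynomial with $t$ terms that is nonnegative on $[0,\infty)$ is a sum of terms $x^bq(x)^2$ with $\deg q\le (t-1)/2$. Their representation has $O(d)$ blocks. It is not an SOS decomposition, because odd $b$ occur, and they observed that the same statement with even $b$ is false for polynomials nonnegative on $\RR$ \cite[Remark 3.18]{AS}. Two half-line certificates $p=\sigma_0+x\sigma_1=\sigma_2-x\sigma_3$, with SOS polynomials $\sigma_i$, combine to $(\sigma_1+\sigma_3)p=\sigma_0\sigma_3+\sigma_1\sigma_2$. But this identity has a denominator and gives no Gram matrix of $p$.

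In this paper we answer the question in every number of variables. Let $p\in\RR[x]$ be nonnegative on $\RR$, with $t$ terms and degree $d$.
\begin{itemize}
\item An explicit set $\Q$ of size $O(t^5\log t\,\log d)$, depending only on the support of $p$, carries an SOS decomposition of $p$. The SDP consists of $O(t^3\log d)$ blocks of order $O(t^4\log t)$ (Theorem \ref{thm:main}). Thus the question of \cite{BHPR} has a positive answer for every number of terms. In general $\Omega(t\log(d/t))$ monomials are necessary (Proposition \ref{prop:low}).
\item The polynomial $p$ is a sum of squares $(x^bq(x))^2$ with $\deg q=O(t^3\log t)$ (Theorem \ref{thm:band}). So a sparse Positivstellensatz with a bound independent of $d$ does hold on the real line.
\item In two or more variables no such sparse decomposition exists in general. There are SOS polynomials with nine terms for which some squared polynomial must contain about one sixth of all lattice points of half the Newton polytope (Theorem \ref{thm:two}).
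\end{itemize}
Schinzel \cite{Sch} proved that the number of terms of $q$ is bounded in terms of the number of terms of $q^2$. Our results say that an analogue for sums of squares holds in one variable, with a polynomial bound, and fails in two.

The main work is to remove the denominator. We decompose $p$ separately on the two half-lines and glue the decompositions inside each long gap of the support, using nonnegative approximations of a step function. The resulting errors are absorbed by a sparse minorant of $p$ that has the same nonzero real roots. The gluing must work for all configurations of roots, and its cost must not depend on $d$.

Section \ref{sec:pre} fixes notation. Section \ref{sec:dyadic} prepares the half-line decompositions, and Section \ref{sec:sharp} glues them. The support set and the main theorems are in Section \ref{sec:alg}. Section \ref{sec:low} contains the lower bounds.

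\section{Preliminary}\label{sec:pre}

Polynomials have real coefficients and, unless stated otherwise, one variable. ``Nonnegative'' means nonnegative on $\RR$, or on $\RR\setminus\{0\}$ for a Laurent polynomial. Roots are counted with multiplicity. The set of nonnegative integers is $\ZZ_+$. Throughout, $t\ge2$, $d\ge 2$ and $\ell=\lceil\log_2d\rceil$.

For $f=\sum_j f_jx^j$, let $\Sp(f)$ be its support, and let $\Proj(f,T)$ be the sum of its terms with $j\in T$. For $u>0$ and $y\ne0$ put
\[
\|f\|_u=\sum_j|f_j|u^j,\qquad \br{y}=\max(|y|,1/|y|).
\]
Then $\|fg\|_u\le\|f\|_u\|g\|_u$. If $R=\prod_\xi(x-\xi)$, we write $R^\#(u)=\prod_\xi(u+|\xi|)$.

\begin{definition}[\cite{DX}]
For a polynomial $p$ in any number of variables, the relation $SOSS(p,\Q)$ means: if $p$ is SOS, then $p=\sum_iq_i^2$ for some polynomials $q_i$ with $\Sp(q_i)\subseteq\Q$.
\end{definition}

A nonnegative Laurent polynomial in one variable is a sum of squares of Laurent polynomials. If it is supported in $[\alpha,\beta]$, then in any such decomposition the squared polynomials are supported in $[\alpha/2,\beta/2]$.

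For $f\neq0$, let $V(f)$ be the number of sign changes of its coefficients and $Z(f)$ the number of its positive roots. We use Descartes' rule in the form $V((x-\xi)f)\ge V(f)+1$ for $\xi>0$ \cite[Part V]{PS}. It gives $Z(f)\le V(f)$. If equality holds, then dividing $f$ by the linear factors of its positive roots leaves a polynomial whose nonzero coefficients all have the same sign.

The following description of extreme rays is standard; compare \cite[Proposition 3.1]{AS}.

\begin{lemma}\label{lem:ext}
Let $I$ be $[0,\infty)$ or $\RR$, and let $A\subset\ZZ_+$ be finite. The cone of polynomials supported in $A$ and nonnegative on $I$ is generated by polynomials $f\ne0$ that have at least $\#(A\cap\conv\Sp(f))-1$ roots in $I\setminus\{0\}$.
\end{lemma}

\begin{proof}
The cone is closed and pointed, so it is generated by its extreme rays. Suppose that an element $f\ne0$ has fewer roots. By counting dimensions, some $h$ that is supported in $A\cap\conv\Sp(f)$ and is not proportional to $f$ vanishes at all these roots, with at least the same multiplicities. The rational function $h/f$ is bounded on $I\setminus\{0\}$. Hence $f\pm\varepsilon h$ lie in the cone for small $\varepsilon$, and $f$ is not extreme.
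\end{proof}

\section{Dyadic polynomial}\label{sec:dyadic}

This section provides a multiscale form of the half-line decomposition of \cite{AS}. For the gluing it is essential that the summands are even wherever they are far from a prescribed set of exponents.

\begin{definition}
A \emph{dyadic polynomial} of step $m$ and order $s$ is a polynomial $B=x^bP(x^m)$ that is nonnegative on $[0,\infty)$, where $m\ge1$ is a power of two, $m$ divides $b$, $P(0)\ne0$ and $\deg P<s$.
\end{definition}

A dyadic polynomial of step $m\ge2$ is even, and hence nonnegative.

Let $R$ be a monic square of degree $r\ge2$ all of whose roots are positive, and let $T\subset\ZZ_+$ have $r+1$ elements. Some nonzero multiple of $R$ is supported in $T$. By Descartes' rule its $r+1$ coefficients are nonzero and alternate in sign, so it is unique up to a scalar. Denote the monic one by $f_T$. The coefficients of $f_T/R$ are nonnegative, so $f_T\ge0$ on $[0,\infty)$. The next lemma is knot insertion for B-splines \cite{Boe}, written for these polynomials.

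\begin{lemma}\label{lem:knot}
If $T\subseteq U\subseteq\ZZ$, then $f_T$ is a nonnegative combination of polynomials $f_{T'}$, where each $T'\subseteq\conv T$ consists of $r+1$ consecutive elements of $U$.
\end{lemma}

\begin{proof}
Suppose $b\in (U\cap\conv T)\setminus T$. Obtain $T_1$ and $T_2$ from $T\cup\{b\}$ by deleting the smallest and the largest element, respectively. The polynomial $f_T-f_{T_1}$ is a multiple of $R$ supported in $T_2$, so it equals $cf_{T_2}$ for some $c$. The coefficient of $x^{\min T}$ has sign $(-1)^r$ in both $f_T$ and $f_{T_2}$, and is zero in $f_{T_1}$. Hence $c>0$. Now use induction on $\#(U\cap\conv T)$.
\end{proof}

\begin{proposition}\label{prop:half}
Let $g$ be nonnegative on $[0,\infty)$, with at most $s$ terms and degree at most $d$. Let $\Sp(g)\subseteq E\subseteq\ZZ$. Then $g$ is a finite sum of dyadic polynomials $B$ of order $s$, supported in $\conv\Sp(g)$, whose steps $m<2^\ell$ satisfy
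\begin{enumerate}
\item[(1)] $\Sp(B)\subseteq[c-2sm,\,c+2sm]$ for some $c\in E$;
\item[(2)] if $m\ge2$, then $E\cap\conv\Sp(B)=\emptyset$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{lem:ext} and Descartes' rule, it suffices to treat monomials and polynomials $f_T$ with $T\subseteq \Sp(g)$ and $r<s$. A monomial is dyadic of step $1$.

Put $U_k=E\cup2^k\ZZ$. Call a set of $r+1$ exponents \emph{$k$-short} if it is contained in $U_k$, meets $E$, and has diameter at most $r2^k$. The initial set $T$ is $\ell$-short.

Let $T$ be $k$-short with $k\ge1$, and put $m=2^{k-1}$. Apply Lemma \ref{lem:knot} with $U=U_{k-1}$. Each resulting set $T'$ has diameter at most $rm$ and lies within distance $2rm$ of one point of $E$. If $m=1$ or $T'\cap E=\emptyset$, then $T'$ consists of consecutive multiples of $m$. In that case $f_{T'}$ is dyadic of step $m$ and satisfies (1) and (2). Otherwise $T'$ is $(k-1)$-short with $k-1\ge1$, and we repeat the step.
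\end{proof}

\begin{corollary}\label{cor:even}
Let $G$ be an even nonnegative polynomial with at most $s$ terms and degree at most $d$.
\begin{enumerate}
\item[(1)] $G$ is a sum of squares of polynomials $x^bq(x^m)$, where $\deg q<s$, $m=2^k$ with $0\le k<\ell$, $m$ divides $b$, and $|b-c/2|\le2sm$ for some $c\in\Sp(G)$.
\item[(2)] $G$ is a sum of squares of polynomials $x^bq(x)$ with $\deg q<s$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $G(x)=g(x^2)$ and apply Proposition \ref{prop:half}, with $E=\Sp(g)$ for (1) and $E=\ZZ$ for (2). The summands become $x^{2b}P(x^{2m})$. The polynomial $P(z^2)$ is nonnegative, so it is a sum of squares of polynomials of degree less than $s$.
\end{proof}

Part (2) also follows from \cite{AS}. The following example, whose polynomial is taken from that paper, shows why polynomials that are not even need more.

\begin{example}
The half-line decomposition of $3x^4-4x^3+1$ with step $1$ is $(1+2x+3x^2)(x-1)^2$. Its summand $2x(x-1)^2$ is negative for $x<0$. The SOS decomposition $(x^2-1)^2+2x^2(x-1)^2$ uses a wider square, which has a root that the polynomial itself does not have.
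\end{example}

\section{Sharp polynomial}\label{sec:sharp}

In Section \ref{sec:minor} we reduce to polynomials for which Descartes' rule is exact on both half-lines, and construct their minorants. Section \ref{sec:est} contains two estimates. They lead to the gluing theorem in Section \ref{sec:glue}.

Fix a set $A\subseteq\{0,\dots,d\}$ with at most $t$ elements, and put
\[
n=2t-2,\qquad s=(n+1)(2n+3)\le 8t^2 .
\]

\subsection{A sparse minorant}\label{sec:minor}

\begin{definition}
A nonnegative polynomial $f\ne0$ is \emph{sharp} if $Z(f(x))=V(f(x))$ and $Z(f(-x))=V(f(-x))$.
\end{definition}

The next proof uses exponents of alternating parity, a device known from Chebyshev systems on the real line \cite{Pas}.

\begin{lemma}\label{lem:sharp}
Every nonnegative polynomial supported in $A$ is a finite sum of sharp polynomials $f$ with the following properties: $\Sp(f)\subseteq(A\cup(A+1))\cap[0,d]$, $f$ has at most $n+1$ terms, and $f$ has at most $n$ nonzero real roots.
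\end{lemma}

\begin{proof}
Whenever two consecutive elements $a<a'$ of $A$ have the same parity, insert $a+1$. The resulting set $A'$ has at most $n+1$ elements, and their parities alternate. Let $f$ be a generator given by Lemma \ref{lem:ext} for $A'$ and $I=\RR$.

Two consecutive elements of $\Sp(f)$ contribute $1$ to $V(f(x))+V(f(-x))$ if their difference is odd. If it is even, they contribute at most $2$, and there is an element of $A'$ between them. Therefore
\[
V(f(x))+V(f(-x))\le\#(A'\cap\conv\Sp(f))-1\le Z(f(x))+Z(f(-x)).
\]
By Descartes' rule equality holds throughout, and $f$ is sharp.
\end{proof}

For the rest of this section, $f$ is a polynomial as in Lemma \ref{lem:sharp}. Let $R$ be the monic polynomial whose roots are the nonzero real roots of $f$. It is a square, of degree $r\le n$. Put $N(u)=\|f\|_u$.

\begin{lemma}\label{lem:minor}
There is an even polynomial $M$ with nonnegative coefficients such that
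\[
\Sp(M)\subseteq\bigl(\Sp(f)+[-n-1,1]\bigr)\cap[\min\Sp(f),\,\deg f-r]
\]
and, for all real $x\ne0$,
\begin{equation}\label{eq:minor}
R(x)M(x)\le f(x),\qquad N(|x|)\le\Lambda R^\#(|x|)M(x).
\end{equation}
Here $\Lambda=s\exp(6n^2+14n)$.
\end{lemma}

\begin{proof}
Put $h=f/R$ and $\nu=N/R^\#$. Write $R=R_+R_-$ according to the signs of the roots. Since $f$ is sharp, $f/R_+=R_-h$ has nonnegative coefficients. Thus, for $u>0$,
\[
N(u)\le\|R_+\|_u\,R_-(u)h(u)=R^\#(u)h(u).
\]
The same argument applies to $f(-x)$. Hence $h(x)\ge\nu(|x|)$ for all $x\ne0$. It remains to find $M$ with $M\le\nu\le\Lambda M$ on $(0,\infty)$.

Consider the piecewise linear function
\[
\psi(\sigma)=\log\max_a|f_a|e^{a\sigma}-\sum_{R(\xi)=0}\log\max(e^\sigma,|\xi|).
\]
It satisfies $|\psi(\sigma)-\log\nu(e^\sigma)|\le n$. Away from its breakpoints, $\psi'(\sigma)=a(\sigma)-r(\sigma)$, where $a(\sigma)$ is the exponent attaining the first maximum and $r(\sigma)$ counts the roots of $R$ in the disc $|z|<e^\sigma$. The function $a(\sigma)$ is nondecreasing and has at most $n$ jumps.

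Let $c(\sigma)$ count the roots of $f$ in this disc that are zero or non-real. It is nondecreasing. It is even, since $f\ge0$ vanishes to even order at $0$. Suppose that $\sigma$ has distance at least $\log3$ from all jumps of $a$. Then on the circle $|z|=e^\sigma$ a term with exponent $a(\sigma)\pm k$ is at most $3^{-k}$ times the largest term. The largest term therefore strictly dominates the sum of the others (compare \cite{AKNR}). By Rouch\'e's theorem $f$ has $a(\sigma)$ roots in the disc, that is, $\psi'(\sigma)=c(\sigma)$. So $\psi'=c$ outside a set of measure at most $2n\log3\le3n$.

Let $j(\sigma)$ be the median of the three numbers
\[
2\lfloor(a(\sigma)-n)/2\rfloor,\qquad c(\sigma),\qquad 2\lceil a(\sigma)/2\rceil .
\]
The function $j$ is nondecreasing and takes even values in $\Sp(f)+[-n-1,1]$. The derivative $\psi'$ lies between the first and the third number. Hence $|j-\psi'|\le n+2$, and $j=\psi'$ wherever $c=\psi'$. In particular, $j$ increases from $\min\Sp(f)$ to $\deg f-r$.

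Let $\varphi$ be the primitive of $j$ that agrees with $\psi$ near $-\infty$. Then
\[
|\varphi(\sigma)-\log\nu(e^\sigma)|\le L:=3n(n+2)+n .
\]
Since $\varphi$ is convex and piecewise linear, $e^{\varphi(\sigma)}=\max_j\mu_je^{j\sigma}$ with $\mu_j>0$, where $j$ runs through its at most $s$ slopes. Take $M=s^{-1}e^{-L}\sum_j\mu_jx^j$.
\end{proof}

\subsection{Two estimates}\label{sec:est}

The first estimate approximates a step function, with an error that vanishes at prescribed points. Its cost does not depend on where the points lie.

\begin{lemma}\label{lem:step}
There is an absolute constant $C_1\ge1$ with the following property. Let $P$ be a monic square of degree $\rho$ whose roots are real and nonzero. Let $0<\delta<1$ and $K\ge C_1(1+\rho+\log(1/\delta))$. Then there are nonnegative Laurent polynomials $\chi^+$ and $\chi^-$, supported in $[-K,K]$, such that
\[
\bigl|\chi^\pm(y)-\mathbf 1_{\pm y>0}\bigr|\le\delta\,\frac{P(y)}{P^\#(1)}\,\br{y}^K\qquad(y\in\RR\setminus\{0\}).
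\]
\end{lemma}

\begin{proof}
By reflection it suffices to construct $\chi^+$. Let $\Omega=\{z\in\mathbb C:\operatorname{Re}z\ne0\}$. For a root $\xi$ of $P$, put $L_\xi(z)=1-z/\xi$ if $|\xi|\ge1$, and $L_\xi(z)=1-\xi/z$ otherwise. The closed disc $|z-\xi|\le|\xi|/2$ lies in $\Omega$, and $|L_\xi|\ge1/3$ outside its interior. By the maximum principle, the operation $F\mapsto(F-F(\xi))/L_\xi$ increases the supremum of a bounded holomorphic function on $\Omega$ by a factor of at most $6$.

Start with $\mathbf 1_{\operatorname{Re}z>0}$ and apply this operation once for each root. We obtain
\[
\mathbf 1_{\operatorname{Re}z>0}=\theta(z)+\widehat P(z)F(z),\qquad \widehat P=\prod_\xi L_\xi,\qquad |F|\le6^\rho\ \text{ on }\Omega .
\]
Here $\theta$ is a real Laurent polynomial supported in $[-\rho,\rho]$, and $F$ is holomorphic on $\Omega$ and real on the real axis. For real $y\neq0$ we have $|\widehat P(y)|\le2^\rho\br{y}^\rho P(y)/P^\#(1)$.

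Write $F(z)=F_1(z^2)+zF_2(z^2)$. The functions $F_1$ and $F_2$ are holomorphic on $\mathbb C\setminus(-\infty,0]$. On the disc with centre $17/8$ and radius $2$ they are bounded by $6^\rho$ and $3\cdot6^\rho$, respectively. Let $\pi_1,\pi_2$ be their Taylor polynomials of degree less than $k$ at $17/8$, and put $\pi(y)=\pi_1(y^2)+y\pi_2(y^2)$. We apply Cauchy's estimates in two ranges.
\begin{itemize}
\item If $\br y\le2$, then $|y^2-17/8|\le15/8$, and so $|F(y)-\pi(y)|\le7\cdot16\cdot6^\rho(15/16)^k$.
\item If $\br y\ge2$, then $|y^2-17/8|\le\br y^2$, and so $|\pi(y)|\le2(1+3\br y)6^\rho\br y^{2k-2}$. Hence $|F(y)-\pi(y)|\le5\cdot6^\rho\br y^{2k}\le5\cdot6^\rho4^{-k}\br y^{4k}$.
\end{itemize}
Let $k$ be the least integer with $112\cdot12^\rho(15/16)^k\le\delta/4$. The number $K_0=4k+\rho$ is even, and
\[
\bigl|\theta(y)+\widehat P(y)\pi(y)-\mathbf 1_{y>0}\bigr|\le\varepsilon(y):=\frac\delta4\,\frac{P(y)}{P^\#(1)}\,(y^{K_0}+y^{-K_0}).
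\]
Thus $\chi^+=\theta+\widehat P\pi+\varepsilon$ is nonnegative and has error at most $2\varepsilon$. It has the required properties as soon as $K\ge K_0+\rho$.
\end{proof}

The polynomials that we shall multiply by $\chi^\pm$ can have coefficients that are large by a power of $d$. The second estimate shows that a zero of bounded order compensates for this. It is the reason why the cost of gluing does not depend on the degree.

\begin{lemma}\label{lem:local}
Let $\kappa\ge1$, $W\ge2\kappa$ and $v$ be integers. Let $F=F_1+F_2$, where $F_1,F_2$ are polynomials with nonnegative coefficients, $\Sp(F_1)\subseteq[0,v-W]$, $\Sp(F_2)\subseteq[v+W,\infty)$ and $F_1(1)=F_2(1)>0$. Suppose that $\Sp(B)\subseteq[v-\kappa,v+\kappa]$ and $|B|\le F$ on $(0,\infty)$. Then, for all $u>0$,
\[
\|B\|_1\,u^v\,|u-1/u|^{2\kappa}\,\br u^{W/4-2\kappa}\le\Gamma_\kappa F(u),\qquad\text{where }\Gamma_\kappa=e^4(2\kappa+1)(128\kappa^2)^{2\kappa}.
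\]
\end{lemma}

\begin{proof}
We may assume $F(1)=1$. The function $\varphi(\sigma)=\log F(e^\sigma)-v\sigma$ is convex, vanishes at $0$, and satisfies $\varphi(\sigma)\ge W|\sigma|-\log2$. Write $\{\varphi\le1\}=[\sigma_-,\sigma_+]$ and $\lambda=\max(-\sigma_-,\sigma_+)$. Then $0<\lambda\le2/W\le1/\kappa$. Moreover,
\begin{equation}\label{eq:phi}
\varphi(\sigma)\ge|\sigma|/\lambda-2\qquad\text{for all }\sigma .
\end{equation}
Outside $[\sigma_-,\sigma_+]$ this follows from convexity, and inside from $\varphi\ge-\log2$.

The interval $[e^{\sigma_-},e^{\sigma_+}]$ lies in $(0,3]$ and has length at least $\lambda/2$. On it, the polynomial $x^{\kappa-v}B$, of degree at most $2\kappa$, is bounded by $e^{1+\kappa\lambda}\le e^2$. Lagrange interpolation at $2\kappa+1$ equally spaced points gives
\[
\|B\|_1\le e^2(2\kappa+1)(16\kappa/\lambda)^{2\kappa}.
\]
For $u=e^\sigma$ we have
\[
|u-1/u|\le2|\sigma|\br u,\qquad(|\sigma|/\lambda)^{2\kappa}\le(4\kappa)^{2\kappa}e^{|\sigma|/(2\lambda)},\qquad\br u^{W/4}\le e^{|\sigma|/(2\lambda)}.
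\]
So the left side of the claim is at most $e^{-2}\Gamma_\kappa u^ve^{|\sigma|/\lambda}$. Now apply \eqref{eq:phi}.
\end{proof}

\subsection{Gluing the half-lines}\label{sec:glue}

Put $\Gamma=\Gamma_{2s}$ and $\delta=1/(8s\Gamma\Lambda)$. Let $K$ be the least even integer with $K\ge C_1(1+9s+\log(1/\delta))$, and put
\[
W=4(K+11s).
\]
These numbers depend only on $t$, and $W=O(t^2\log t)$.

\begin{theorem}\label{thm:glue}
Every nonnegative polynomial supported in $A$ is a finite sum of polynomials of the following two types:
\begin{enumerate}
\item[(a)] nonnegative polynomials supported in an interval of length $6tW$ that contains a point of $A$;
\item[(b)] products $\chi G$, where $\chi$ is a nonnegative Laurent polynomial supported in $[-K,K]$, and $G$ is an even nonnegative polynomial of degree at most $d$ with at most $11s$ terms, each of whose exponents is within distance $2W+2$ of $A$.
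\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to treat a polynomial $f$ as in Lemma \ref{lem:sharp}. For consecutive elements $a<a'$ of $\Sp(f)$ with $a'-a\ge3W$, let $v$ be the least even integer $\ge a+W$, and let $v'$ be the greatest even integer $\le a'-W$. Call the open interval $(v,v')$ a \emph{gap}. Its length is at least $W-2>4s$. If there is no gap, then $f$ is of type (a). So assume that there is one.

Let $\mathcal V$ be the set of endpoints of gaps; it has at most $2n\le2s$ elements. Removing the gaps from $\conv\Sp(f)$ leaves closed intervals, which we call \emph{clusters}. Each cluster meets $\Sp(f)$ and has length at most $(3n+2)W+2$. Each $v\in\mathcal V$ separates one cluster from one gap. Let $E$ be the set of integers in the clusters.

\medskip\noindent\emph{Step 1: the two decompositions.}
Take $M$ from Lemma \ref{lem:minor} and put $g=f-RM$. Then
\[
0\le g(x)\le N(|x|),\qquad \Sp(g)\subseteq\bigl(\Sp(f)+[-n-1,n+1]\bigr)\cap\conv\Sp(f).
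\]
So $g$ has at most $s$ terms and $\Sp(g)\subseteq E$. Apply Proposition \ref{prop:half} to $g(x)$. Apply it also to $g(-x)$, and substitute $-x$ for $x$ in the result. We mark the two decompositions of $g$ by $+$ and $-$.

A summand of step at least $2$ is even and is supported in one gap. Let $G_J^\pm$ be the sum of those supported in the gap $J$. A summand of step $1$ is supported within distance $2s$ of one cluster. Let $T_I^\pm$ be the sum of those belonging to the cluster $I$. Then
\begin{equation}\label{eq:two}
g=\sum_IT_I^\pm+\sum_JG_J^\pm ,
\end{equation}
where $G_J^\pm$ is even and nonnegative, and $T_I^\pm(x)\ge0$ for $\pm x>0$.

If $v\in\mathcal V$ separates $I$ from $J$, put $U_v^\pm=-\Proj(T_I^\pm,J)$. This polynomial is supported in $[v-2s,v+2s]$. The $2s$-neighbourhoods of the clusters are disjoint, and $g$ has no term in a gap. Comparing coefficients in \eqref{eq:two} therefore gives
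\begin{equation}\label{eq:parts}
T_I^\pm=\Proj(g,I)-\sum_{v\in\mathcal V\cap I}U_v^\pm,\qquad G_J^\pm=U_v^\pm+U_{v'}^\pm\quad\text{for }J=(v,v').
\end{equation}
In particular, $G_J^\pm$ has at most $4s$ terms.

\medskip\noindent\emph{Step 2: the size of $U_v^\pm$.}
Fix a gap $J$. Let $\zeta>0$ be the point at which the terms of $N$ below $J$ and the terms of $N$ above $J$ have the same sum. When dealing with $J$ and its endpoints, we write $y=x/\zeta$.

Let $v$ separate $J$ from the cluster $I$, and put $\beta_v=\|U_v^+\|_\zeta+\|U_v^-\|_\zeta$. Let $B^\pm$ be the sum of those summands of $T_I^\pm$ whose support meets $J$. Each such support has diameter less than $s$, so $\Sp(B^\pm)\subseteq[v-2s,v+2s]$. We have $\|U_v^\pm\|_\zeta\le\|B^\pm\|_\zeta$, and $0\le B^\pm(\pm u)\le g(\pm u)\le N(u)$ for $u>0$. Apply Lemma \ref{lem:local} with $\kappa=2s$ to $B^\pm(\pm\zeta u)$ and $F(u)=N(\zeta u)$. This gives
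\begin{equation}\label{eq:beta}
\beta_v\,y^v\,(y-1/y)^{4s}\,\br y^{W/4-4s}\le2\Gamma N(|x|)\qquad(x\ne0).
\end{equation}

\medskip\noindent\emph{Step 3: blending.}
Apply Lemma \ref{lem:step} to $P(y)=\zeta^{-r}R(\zeta y)(y^2-1)^{4s}$, which has degree at most $9s$. We get nonnegative Laurent polynomials $\chi_J^\pm$ in $x$, supported in $[-K,K]$, with
\[
\bigl|\chi_J^\pm(x)-\mathbf 1_{\pm x>0}\bigr|\le\delta\,\frac{R(x)}{R^\#(\zeta)}\,(y^2-1)^{4s}\br y^K .
\]
For both endpoints $v$ of $J$, define
\[
U_v=\chi_J^+U_v^++\chi_J^-U_v^-,\qquad
\Delta_v=\frac{\delta\beta_v}{R^\#(\zeta)}\,(y^2-1)^{4s}\,y^v\,(y^{K+2s}+y^{-K-2s}).
\]
Then $U_v$, $\Delta_v$ and $R\Delta_v$ are polynomials in $x$ supported in $[v-W,v+W]\subseteq[0,d]$. The polynomial $\Delta_v$ is even and has at most $8s+2$ terms. Since $|U_v^+(x)|+|U_v^-(x)|\le\beta_vy^v\br y^{2s}$, we have
\begin{equation}\label{eq:err}
|U_v(x)-U_v^\pm(x)|\le R(x)\Delta_v(x)\qquad\text{for }\pm x>0 .
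\end{equation}

Next we compare $\Delta_v$ with $M$. Using in turn $|y^2-1|\le\br y|y-1/y|$, \eqref{eq:beta} with $W/4=K+11s$, the inequality $R^\#(|x|)\le\br y^sR^\#(\zeta)$, and \eqref{eq:minor}, we find
\begin{equation}\label{eq:absorb}
\begin{aligned}
\Delta_v(x)&\le\frac{2\delta\beta_v}{R^\#(\zeta)}\,y^v(y-1/y)^{4s}\br y^{K+6s}
\le\frac{4\delta\Gamma N(|x|)}{R^\#(\zeta)\br y^{s}}\\
&\le\frac{4\delta\Gamma N(|x|)}{R^\#(|x|)}
\le4\delta\Gamma\Lambda M(x)=\frac{M(x)}{2s}.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4: the identity.}
By \eqref{eq:parts}, $U_v+U_{v'}=\chi_J^+G_J^++\chi_J^-G_J^-$ for $J=(v,v')$. Since $f=\sum_I\Proj(g,I)+RM$, it follows that
\begin{align*}
f={}&\sum_I\Bigl(\Proj(g,I)+\sum_{v\in\mathcal V\cap I}(R\Delta_v-U_v)\Bigr)\\
&+\sum_J\bigl(\chi_J^+G_J^++\chi_J^-G_J^-\bigr)
+\sum_{v\in\mathcal V}R\Bigl(\frac{M}{\#\mathcal V}-\Delta_v\Bigr).
\end{align*}
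By \eqref{eq:parts} and \eqref{eq:err}, the term belonging to $I$ is at least $T_I^+(x)\ge0$ for $x>0$, and at least $T_I^-(x)\ge0$ for $x<0$. It is supported in $I+[-W,W]$. This interval has length at most $(3n+5)W=(6t-1)W$ and contains a point of $A$. So the term is of type (a).

The products $\chi_J^\pm G_J^\pm$ are of type (b). Finally, $M/\#\mathcal V-\Delta_v$ is even, and it is nonnegative by \eqref{eq:absorb}. It has at most $s+8s+2\le11s$ terms, all with exponents within distance $2W+2$ of $A$. As $R$ is nonnegative of degree at most $K$, the terms of the last sum are also of type (b).
\end{proof}

\section{Algorithm}\label{sec:alg}

We now turn Theorem \ref{thm:glue} into a rule for choosing monomials. Put $w=23s$ and $H=2W$, so that $w=O(t^2)$ and $H=O(t^2\log t)$.

\begin{definition}\label{def:blocks}
A pair of integers $(k,b)$ is \emph{admissible} for $A$ if $0\le k<\ell$ and $|b-a/2^{k+1}|\le w$ for some $a\in A$. Its \emph{block} is
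\[
\Q_{k,b}=\{\,2^k(b+i)+j\ :\ i,j\in\ZZ,\ 0\le i\le w,\ |j|\le H\,\}\cap[0,d/2].
\]
Let $\Q(A)$ be the union of the blocks of all admissible pairs.
\end{definition}

There are at most $t\ell(2w+1)$ blocks, each with at most $(w+1)(2H+1)$ elements. Also $\#\Q(A)\le t\ell(3w+1)(2H+1)$.

\begin{theorem}\label{thm:main}
Let $A\subseteq\{0,\dots,d\}$ have at most $t$ elements. Every nonnegative polynomial $p$ supported in $A$ can be written as $p=\sum_iq_i^2$, where each $q_i$ is supported in one block. In particular, each $q_i$ has $O(t^4\log t)$ terms, and $SOSS(p,\Q(A))$ holds with
\[
\#\Q(A)=O(t^5\log t\,\log d).
\]
The number of squares can be taken to be $O(t^7\log t\,\log d)$.
\end{theorem}

\begin{proof}
We decompose each summand of Theorem \ref{thm:glue} into squares. All the squared polynomials are then supported in $[0,d/2]$, because their squares add up to $p$.

A summand of type (a) is a sum of squares of polynomials supported within distance $3tW$ of $a/2$, for some $a\in A$. If $H\ge d$, the block $\Q_{0,\lfloor a/2\rfloor}$ contains every integer of $[0,d/2]$. Otherwise choose $k$ with $H/2<2^k\le H$, and put $b=\lfloor a/2^{k+1}-w/2\rfloor$. This pair is admissible. Its block contains every integer of $[0,d/2]$ within distance $(w/2-1)2^k\ge3tW$ of $a/2$.

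Now let $\chi G$ be of type (b). The factor $\chi$ is a sum of squares of Laurent polynomials supported in $[-K/2,K/2]$. By Corollary \ref{cor:even}(1), $G$ is a sum of squares of polynomials $x^{b'}q(x^m)$, where $\deg q<11s$, $m=2^k$ divides $b'$, $k<\ell$, and
\[
|b'-a/2|\le22sm+W+1\qquad\text{for some }a\in A .
\]
Among the integers $b$ with $|b-a/(2m)|\le22s+1$, take the one nearest to $b'/m$. Then $(k,b)$ is admissible and $|b'-mb|\le W+1$. Since $W+1+K/2\le H$, the product of $x^{b'}q(x^m)$ with any of the above Laurent polynomials is supported in $\Q_{k,b}$.

Finally, factoring the Gram matrix of each block leaves at most $\#\Q_{k,b}$ squares in that block.
\end{proof}

This gives the following procedure for a polynomial $p$ presented by its list of terms.
\begin{enumerate}
\item List the admissible pairs for $A=\Sp(p)$, and form the vectors $\Q_{k,b}(x)$ of the monomials in their blocks.
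\item Look for positive semidefinite matrices $X_{k,b}$ with $p(x)=\sum_{k,b}\Q_{k,b}(x)^TX_{k,b}\Q_{k,b}(x)$.
\item If there are none, report that $p$ is not SOS. Otherwise factor the matrices and return the squares.
\end{enumerate}
The SDP in step 2 is written down in time polynomial in the length of the input, with exponents in binary. By Theorem \ref{thm:main} it is feasible if and only if $p$ is SOS.

If we insist on consecutive monomials, Theorem \ref{thm:glue} gives the real-line version of the theorem of Averkov and Scheiderer.

\begin{theorem}\label{thm:band}
Every nonnegative polynomial with at most $t$ terms is a sum of squares $(x^bq(x))^2$ with $b\in\ZZ_+$ and $\deg q\le3tW=O(t^3\log t)$. Hence it has a positive semidefinite Gram matrix of bandwidth $O(t^3\log t)$ in the basis $1,x,x^2,\dots$.
\end{theorem}

\begin{proof}
This is clear for summands of type (a). For type (b), Corollary \ref{cor:even}(2) gives squares of polynomials whose supports have diameter at most $11s+K\le W$.
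\end{proof}

Theorem \ref{thm:main} also combines with the reductions of Dai and Xia. They prove that a convex cover polynomial, and more generally a split polynomial, is a sum of parts with disjoint supports and is SOS if and only if every part is \cite[Theorems 2 and 4]{DX}.

\begin{corollary}
Let $p$ be a convex cover or split polynomial in any number of variables, with $t$ terms and degree $d$. Suppose that the support of each part lies on a line. Then $SOSS(p,\Q)$ holds for a set $\Q$ of size $O(t^5\log t\,\log d)$ that depends only on the supports of the parts.
\end{corollary}

\begin{proof}
Each part has the form $\mathbf x^\alpha f(\mathbf x^\beta)$, where $\beta$ is a primitive integer vector, $f(0)\ne0$ and $\deg f\le d$. Suppose that the part is SOS. Then $\alpha$ is even, being a vertex of its Newton polytope. Since $\beta$ has an odd entry, $\mathbf x^\beta$ takes every nonzero real value, so $f$ is nonnegative. Apply Theorem \ref{thm:main} to $f$, and replace each $q_i$ by the polynomial $\mathbf x^{\alpha/2}q_i(\mathbf x^\beta)$. Then sum the bounds over the parts.
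\end{proof}

\begin{remark}
The constants are effective but large, and we have not tried to optimize the powers of $t$. The results bound the size of the SDP. They make no claim about the bit size of its solutions or about practical running times.
\end{remark}

\section{Lower bounds}\label{sec:low}

We first show that the factor $\log d$ in Theorem \ref{thm:main} is necessary. We then show that the theorem has no analogue in two variables. Both bounds hold even if $\Q$ may depend on the coefficients.

\subsection{One variable}

The following construction uses the trinomials of \cite[Example 1.6]{BHPR}, with any even degree.

\begin{proposition}\label{prop:low}
Let $m\ge1$ and let $D\ge2$ be even. There is a nonnegative polynomial $p$ with $2m+1$ terms and degree $mD$ such that $SOSS(p,\Q)$ implies $\#\Q\ge m\log_2D$.
\end{proposition}

\begin{proof}
The trinomial $h=x^D-Dx+D-1$ is nonnegative. For $\varepsilon>0$ put
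\[
p_\varepsilon=\sum_{i=0}^{m-1}\varepsilon^{Di(i-1)/2}x^{iD}h(\varepsilon^ix).
\]
Choose a smallest set $\Q$ for each $p_\varepsilon$. These sets lie in $[0,mD/2]$, so one of them occurs along a sequence $\varepsilon\to0$. We show that it has the required size.

The cone of sums of squares of polynomials supported in $\Q$ is closed and invariant under $x\mapsto\zeta x$. For $0\le j<m$, the polynomials $\varepsilon^{Dj(j+1)/2}p_\varepsilon(\varepsilon^{-j}x)$ tend to a trinomial $x^{jD}(\alpha-Dx+\beta x^D)$ with $\alpha,\beta>0$. So this trinomial lies in the cone. Take a decomposition of it, and let $\Q_j\subseteq[0,D/2]$ be the set of exponents actually used, shifted by $-jD/2$.

The term $-Dx$ forces $1\in\Q_j$. If $c\in\Q_j$ and $1\le c<D/2$, then the positive contribution of $c$ to the coefficient of $x^{jD+2c}$ must cancel. Hence $2c=c'+c''$ with $c',c''\in\Q_j$ and $c<c''\le2c$. It follows that $\Q_j$ has at least $\log_2D$ elements in $[1,D/2]$. For different $j$ these come from disjoint parts of $\Q$.
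\end{proof}

\subsection{Two variables}

Fix an odd integer $D\ge5$ and put $u=x^D-1$. For $\lambda,C>0$ consider
\[
p_{\lambda,C}(x,y)=1+(Cu^4-2\lambda u^2)y^2+u^2y^4 .
\]
It has at most nine terms and degree $4D+2$. Half of its Newton polytope contains $3D+3$ lattice points. As a polynomial in $u$ and $y$, it has the shape of the non-SOS examples of Motzkin and of Berg, Christensen and Jensen \cite{BCJ}. The substitution $u=x^D-1$ makes more monomials available, and we go to the limit of what they can achieve.

Let $\Phi$ be the set of polynomials $\phi\in\RR[x]$ that are divisible by $(x-1)^2$ and satisfy $|\phi|\le|u|$ on $\RR$. It is a compact set of polynomials of degree at most $D$. Put
\[
L(\phi)=\lim_{x\to1}\frac{\phi(x)}{u(x)^2},\qquad\lambda^*=\max_{\phi\in\Phi}L(\phi).
\]
The only real root of $u$ is $1$. So $\Phi$ contains a small positive multiple of $(x-1)^2$, and $\lambda^*>0$.

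\begin{lemma}\label{lem:sos}
If $0<\lambda<\lambda^*$, then $p_{\lambda,C}$ is SOS for all sufficiently large $C$.
\end{lemma}

\begin{proof}
Take $\phi\in\Phi$ with $L(\phi)=\lambda^*$. We have
\[
p_{\lambda,C}=(1-\phi y^2)^2+(u^2-\phi^2)y^4+(Cu^4-2\lambda u^2+2\phi)y^2 .
\]
In a neighbourhood of $x=1$ we have $\phi\ge\lambda u^2$. Outside it, $|u|$ is bounded away from zero and $\phi\ge-|u|$. So for large $C$ the last coefficient is nonnegative, as is $u^2-\phi^2$. Both are univariate, and hence SOS.
\end{proof}

The next lemma is proved by the classical alternation argument of Chebyshev approximation \cite{Che}.

\begin{lemma}\label{lem:alt}
Let $\phi\in\Phi$ and $L(\phi)=\lambda^*$. Then the set $Y=\{x\in\RR\setminus\{1\}:|\phi(x)|=|u(x)|\}$ is finite, and the values of $\phi$ along $Y$ change sign at least $D-4$ times.
\end{lemma}

\begin{proof}
The set is finite because $1$ is a simple root of $u$, so that $\phi\ne\pm u$. Suppose that there are at most $D-5$ sign changes. Then some polynomial $z$ of degree at most $D-5$ has the sign of $\phi$ at every point of $Y$. By adding a small multiple of $x^{D-4}$, we may also arrange that the coefficient of $x^{D-4}$ in $z$ has the sign of the coefficient of $x^D$ in $\phi$.

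Put $\psi=(x-1)^4z$, so that $L(\psi)=0$. The functions $\phi/u$ and $\psi/u$ are continuous on the compact space $\RR\cup\{\infty\}$. Wherever $|\phi/u|=1$, their product is positive. Hence $\sup|(\phi-\eta\psi)/u|<1$ for small $\eta>0$. A multiple of $\phi-\eta\psi$ by a factor greater than $1$ then lies in $\Phi$. This contradicts the maximality of $\lambda^*$.
\end{proof}

\begin{theorem}\label{thm:two}
For every odd $D\ge5$ there are rational $\lambda,C>0$ such that $p_{\lambda,C}$ is SOS and, in every decomposition $p_{\lambda,C}=\sum_iq_i^2$, some $q_i$ has at least $(D-3)/2$ terms.
\end{theorem}

\begin{proof}
Let $\lambda$ run through positive rationals increasing to $\lambda^*$, and choose integers $C$ by Lemma \ref{lem:sos}. Suppose that each of these polynomials has a decomposition in which every $q_i$ has at most $k$ terms. It suffices to show that $k\ge(D-3)/2$.

In such a decomposition, write $q_i=c_i+b_iy+a_iy^2$ with $a_i,b_i,c_i\in\RR[x]$. Comparing coefficients gives
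\[
\sum_ic_i^2=1,\qquad\sum_ia_i^2=u^2,\qquad\sum_i(b_i^2+2c_ia_i)=Cu^4-2\lambda u^2 .
\]
So the $c_i$ are constants. The polynomial $\phi=-\sum_ic_ia_i$ satisfies $|\phi|\le|u|$ by the Cauchy--Schwarz inequality, and $\phi\ge\lambda u^2-Cu^4/2$. Therefore $\phi$ vanishes at $1$ and is nonnegative near $1$. Thus $\phi\in\Phi$ and $L(\phi)\ge\lambda$.

Regard the pairs $(c_i,a_i)$ as vectors in $\RR^{D+2}$, and apply Carath\'eodory's theorem to their outer products. After discarding some pairs and rescaling the others, their number is bounded in terms of $D$, while $\sum c_i^2$, $\sum c_ia_i$ and $\sum a_i^2$ are unchanged. The pairs stay bounded, since $|c_i|\le1$ and $|a_i|\le|u|$. Pass to a convergent subsequence. We obtain constants $c_i$ and polynomials $a_i$, each with at most $k$ terms, such that
\[
\sum_ic_i^2=1,\qquad\sum_ia_i^2=u^2,\qquad\phi:=-\sum_ic_ia_i\in\Phi,\qquad L(\phi)=\lambda^* .
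\]

These relations give $\sum_i(a_i+c_i\phi)^2=u^2-\phi^2$. So $a_i=-c_i\phi$ on the set $Y$ of Lemma \ref{lem:alt}. Choose $i$ with $c_i\ne0$. Then $a_i$ is nonzero and has at least $D-4$ distinct real roots. By Descartes' rule it has at most $2k-1$. Hence $k\ge(D-3)/2$.
\end{proof}

\begin{remark}
Theorem \ref{thm:two} applies to every method that selects monomials and groups them into blocks, whether or not the blocks overlap. If the method never rejects an SOS polynomial, then on these inputs it must keep a single block with at least $(D-3)/2$ of the $3D+3$ monomials allowed by the Newton polytope. The theorem concerns Gram matrices in monomial bases, and it gives no bound on the bit sizes of $\lambda$ and $C$.
\end{remark}

\end{document}
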